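# Indexing: the Linear and the Rest

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which recurrent update rules can do *left-hand indexing*: read an index, then a table, and return the indexed entry. Kozachinskiy, Opazo and Urrutia showed that one small RNN layer can do it and one small state-space (SSM) layer cannot. They attributed the failure to linearity.

We prove a converse, at every depth. Take any update rule that is given by rational functions and has an input that leaves the state unchanged. For every $L$, exactly one of two things happens. Either a fixed stack of $L$ algebraic SSM layers computes the states of the rule exactly, on almost all inputs of all lengths. Or one constant-size layer built from the rule follows an index through $L$ consecutive tables, when each entry is repeated polynomially many times.

Thus the least number of SSM layers that can replace a rule is one more than the number of pointers that the rule can follow. For a rule with $d$ state coordinates, this number of layers is at most $d$ or infinite. In particular, a rule that follows $d$ pointers follows any number of them. All results are unconditional and hold in exact real arithmetic.

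## 1 Introduction

Sequence architectures are often compared on simple primitives. A prominent one is *function composition*, also known as pointer chasing: given an index $i$ and tables $f_1,\ldots,f_L$, compute $f_L\circ\cdots\circ f_1(i)$. It underlies lower bounds for one-layer transformers (Peng et al., 2024; Kozachinskiy et al., 2025) and for multi-layer masked transformers (Chen et al., 2025).

Kozachinskiy, Opazo and Urrutia (2026) studied the case of one binary table, which they call *indexing*. When the index comes first, one constant-size RNN layer solves the task. One SSM layer of size $n^{o(1)}$ does not, even with infinite precision, because the whole table acts on its state as a single affine map.

Other separations between linear and nonlinear recurrences are known. Zubić et al. (2026) showed that $L+1$ SSM layers compose $L$ tables, whereas $L$ small finite-precision layers cannot compose $L+3$. Merrill et al. (2026) separated nonlinear from linear RNNs under complexity assumptions.

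These results show that *some* nonlinear rule beats SSMs. They do not say which rules do. For instance, compare

$$h\mapsto \frac{h}{1-xh}\qquad\text{and}\qquad h\mapsto h+xh^2 .$$

Both discretize the equation $\dot h=xh^2$. The first is an SSM in disguise, since it is affine in $1/h$. The second does not look like an SSM, but it does not look capable of table lookups either. Can a rule be neither? In this paper we show that it cannot, and we determine exactly how many SSM layers each rule is worth.

**Our results.** A *cell* is an update rule $h_t=F(h_{t-1},x_t)$, where $F$ is a rational map with $F(h,0)=h$. The last condition says that the cell can skip a token, as a closed update gate or a zero learning rate does. Tokens enter through an arbitrary embedding, so gates that depend only on the token are unrestricted. We compare cells with *algebraic* SSM layers, whose maps use arithmetic operations and comparisons.

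To each cell with $d$ state coordinates we attach a *depth* $\delta(F)\in\{1,\ldots,d\}\cup\{\infty\}$. We prove the following.

- Exactly $\delta(F)$ SSM layers are necessary and sufficient to replace $F$. This is true whether they must reproduce its states or only solve the finite tasks that it solves.
- Small layers built from $F$ follow exactly $\delta(F)-1$ pointers, if table entries may be repeated polynomially many times. Two copies of the cell suffice. So whenever any task separates a cell from $L$ SSM layers, left-hand indexing with $L$ tables does.
- If the old state is not a rational function of the new state and the input, then $\delta(F)=\infty$.

The idea is to run many states through the same inputs. Some features of a state cannot be changed without disturbing the other states. We show that these features evolve linearly after a change of coordinates, so one SSM layer tracks them. In all remaining directions, one state can be steered independently of the others, and this is enough to record a pointer. We then repeat the argument among the states that agree on the features found so far.

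| Cell | SSM layers needed | Pointers followed |
|---|:---:|:---:|
| Affine in the state | 1 | 0 |
| $h/(1-xh)$, matrix Riccati updates | 1 | 0 |
| Chain of $d$ coordinates (Section 5) | $d$ | $d-1$ |
| $h+xh^2$ | $\infty$ | any number |
| Oja's rule | $\infty$ | any number |

*Table 1: Instances of the main theorem.*

### 1.1 Further related work

Decomposing a machine into a cascade of simple ones goes back to Krohn and Rhodes (1965) for automata and to Krener (1977) for control systems. Heo et al. (2026) relate the depth of SSMs with commuting transitions to extensions of finite-dimensional Lie algebras. Their target systems are themselves SSMs, and so need only one of our layers.

Realization by a single linear system is a classical subject (Sontag, 1979; Fliess and Kupka, 1983). So is Lie's theorem on superposition rules, of which Blázquez-Sanz and Morales-Ruiz (2010) give a rational version. Our Lemma 9 is a discrete-time statement of this kind, relative to what earlier layers have computed. Kung (1976) used degree growth to show that exact evaluation of a scalar rational recurrence of degree above one does not parallelize. That argument does not apply to finite tasks.

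Steering many states with one control is known for suitable families of vector fields (Cuchiero et al., 2020; Agrachev and Sarychev, 2022). We need to know in which directions it is possible for an *arbitrary* cell. For this we borrow from model theory the canonical-base argument and the idea of analysing a type by successive internal quotients (Pillay, 1996). No model theory is assumed below. To our knowledge, the equality between SSM depth and pointer-chasing ability is new, as is the gap between $d$ and $\infty$ for the latter.

## 2 Preliminaries

### 2.1 Sign patterns and algebraic independence

**Theorem 1** (Basu et al., 2006, Chapters 7 and 14). *Take $N\ge2$ polynomials of degree at most $\Delta$ in $p$ real variables, where $\Delta\ge 2$. They realize at most $(N\Delta)^{O(p)}$ sign patterns. If a set is defined by a Boolean combination of their signs, then each of its coordinate projections is defined in the same way by $(N\Delta)^{O(p^2)}$ polynomials of degree $\Delta^{O(p)}$.*

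Fix a countable field $k\subset\mathbb R$. For finite tuples $u,v$ of complex numbers, $\dim(u/v)$ is the transcendence degree of $k(u,v)$ over $k(v)$. A finitely generated extension of $k$ may stand in place of a tuple. We omit $v$ when it is empty.

- The tuple $u$ is *generic over* $v$ if its entries are algebraically independent over $k(v)$.
- We write $u\perp_v u'$ if $\dim(u/v,u')=\dim(u/v)$. This relation is symmetric in $u,u'$.
- We write $u\equiv_v u'$ if $u$ and $u'$ satisfy the same polynomial equations over $k(v)$.

If $u'$ satisfies all equations of $u$ over $k$ and $\dim(u')\ge\dim(u)$, then $u\equiv u'$. Indeed, a strictly larger prime ideal has smaller dimension. We need three more classical facts.

**Lemma 2.**

a) *Let $E\subseteq K$ and $E\subseteq M_0\subseteq M$ be subfields of $\mathbb C$, finitely generated over $k$. Suppose that $E$ is algebraically closed in $K$ and that $K\perp_E M$. Then elements of $KM_0$ that are linearly independent over $M_0$ remain so over $M$.*

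b) *For real tuples $u,v,v'$ there is a real tuple $u'\equiv_v u$ with $u'\perp_v v'$.*

c) *For complex tuples $z,v$ there are tuples $v_1,\ldots,v_r\equiv_z v$ and a tuple $c$ with entries in $k(z)\cap k(v_1,\ldots,v_r)$ such that*
$$\dim(v_1,\ldots,v_r/z)=r\dim(v/z),\qquad \dim(v/c)=\dim(v/z).$$

*Proof.* a) In characteristic zero the extension $K/E$ is regular, so independence implies linear disjointness. Linear disjointness passes to $KM_0$ and $M$ over $M_0$. See Lang (2002, Chapter VIII, §§3–4).

b) Write $k(v,u)=k(v)(t,\theta)$, where $t$ is a transcendence basis and $\theta$ is a root of an irreducible polynomial $p(t,\cdot)$. This root is simple. Choose a real $t'$ close to $t$ and generic over $(v,v')$. By the implicit function theorem, $p(t',\cdot)$ has a real root $\theta'$. Let $u'$ be the image of $u$ under the embedding $(t,\theta)\mapsto(t',\theta')$ over $k(v)$.

c) Let $I$ be the ideal of $v$ over $k(z)$, generated in degrees at most $\Delta$, and let $Y$ be its complex zero set. Consider all finite sequences $v_1,\ldots,v_r\equiv_z v$ that satisfy the first equality. Choose one that minimizes the dimension of the space $U$ of complex polynomials of degree at most $\Delta$ vanishing on the sequence.

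Every $p\in U$ vanishes on $Y$. Otherwise, take a component of $Y$ on which $p$ is not identically zero. Append a point that is generic on this component over a countable algebraically closed field containing $z$, the $v_i$ and the coefficients of $p$. This gives an admissible sequence with a smaller $U$.

In characteristic zero, $I$ generates a radical ideal over $\mathbb C$. Hence $U$ is spanned by the elements of $I$ of degree at most $\Delta$, and its reduced row echelon basis has entries in $k(z)$. These entries also lie in $k(v_1,\ldots,v_r)$, since $U$ is defined by linear equations over that field. Let $c$ list them. Then $Y$ is defined over $k(c)$, so $\dim(v/c)\le\dim Y=\dim(v/z)$. The reverse inequality holds because $c$ lies in $k(z)$. ∎

### 2.2 Layers and tasks

We use the conventions of Kozachinskiy et al. (2026). A *task* maps token sequences of a fixed length over finite alphabets to a finite set of answers. A model embeds each token by an arbitrary function of its symbol and position, and then applies its layers. A matrix turns the last output vector into scores. The model *solves* the task if the correct answer always has the strictly largest score.

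**Definition 3.** In the task $\mathrm{LHI}(n,L,R)$, the first token is an index $i\in[n]$. It is followed by the tables $f_1,\ldots,f_{L-1}\colon[n]\to[n]$ and $f_L\colon[n]\to\{0,1\}$, in this order, and by an end token. Each table is listed entry by entry, and each entry occupies $R$ consecutive tokens. The answer is $f_L\circ\cdots\circ f_1(i)$.

The original left-hand indexing task is $\mathrm{LHI}(n,1,1)$.

### 2.3 SSMs and cells

**Definition 4.** An **algebraic SSM layer** of dimension $D$ starts from a fixed $u_0\in\mathbb R^D$ and computes
$$u_t=A(x_t)u_{t-1}+B(x_t),\qquad y_t=\phi(x_t,u_t).$$
The maps $A,B,\phi$ are defined everywhere and are computed by programs that use real constants, $+,-,\times,/$ and comparisons. The size of the layer is $D^2+2D$ plus the worst-case numbers of operations of these programs.

This is the SSM layer of Kozachinskiy et al. (2026) without the exponential operation. It allows ReLU MLPs. Exponentials of the token alone can be placed in the embedding.

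**Definition 5.** A **cell** of dimension $d\ge 1$ is a $d$-tuple $F(h,x)$ of real rational functions of $h\in\mathbb R^d$ and $x\in\mathbb R^e$. We require that their common denominator is not identically zero at $x=0$, and that $F(h,0)=h$.

An **$F$-layer** with $H$ heads receives vectors in $\mathbb R^{H(d+e)}$, which contain a pair $(a_t,x_t)$ for each head. Each head computes $h_1=a_1$ and $h_t=F(h_{t-1},x_t)$ for $t\ge2$. A ReLU MLP maps the current input and the states of the heads to the output. The size of the layer is $H(d+e)$ plus the number of parameters of the MLP. To solve a task, the layer must avoid zero denominators on all its inputs.

**Definition 6.** A cell $F$ **follows $L$ pointers** if, for some $R=n^{O(1)}$, single $F$-layers of size $n^{o(1)}$ solve $\mathrm{LHI}(n,L,R)$ for all $n$.

A stack of SSM layers **simulates** $F$ if the following holds for every $T$ and almost every $(h_1,x_2,\ldots,x_T)$. On the input $(1,h_1,0),(0,0,x_2),\ldots,(0,0,x_T)$, padded with zero coordinates, the $t$-th output begins with $h_t$ for every $t$.

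Note that one stack has to work for all lengths.

## 3 The Depth of a Cell and SSMs

Fix a cell $F$, and let $k$ be the field generated by its coefficients. Let $K=k(h)$ be the field of rational functions of the state. All its subfields containing $k$ are finitely generated over $k$.

A *word* $w$ of length $T$ is a sequence of $T$ inputs, called letters. It has $Te$ coordinates, and $\partial_j$ denotes the derivative in the $j$-th one. Let $F_w(h)$ be the state reached from $h$ by reading $w$. For $f\in K$ and a word of variables, put
$$f^w=f\circ F_w\in K(w).$$
The Jacobian determinant of $F_w$ in $h$ equals $1$ at $w=0$. Hence $f\mapsto f^w$ is a well-defined field embedding. As a rational function of $w$ over $K$, the function $f^w$ is defined at $w=0$, with value $f$.

**Definition 7.** A field $E$ with $k\subseteq E\subseteq K$ is **closed** if it is algebraically closed in $K$ and $f^x\in E(x)$ for all $f\in E$.

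For a closed $E$ and $f\in K$, let $\mathrm{rk}_T(f/E)$ be the dimension over $E(w)$ of the span of the derivatives $\partial_jf^w$, where $w$ has length $T$. Put
$$E^+=\{f\in K:\ \sup_T \mathrm{rk}_T(f/E)<\infty\}.$$
Set $K_0=k$ and $K_{m+1}=K_m^+$. The **depth** $\delta(F)$ is the least $m$ with $K_m=K$, or $\infty$ if there is none.

The field $K_0$ is closed, and Lemma 9 shows that all $K_m$ are closed. Our main result is the following.

**Theorem 8.** *Every cell $F$ of dimension $d$ has $\delta(F)\in\{1,\ldots,d\}\cup\{\infty\}$. For every $L\ge1$, the following are equivalent.*

a) $\delta(F)\le L$.

b) *Some $L$ algebraic SSM layers simulate $F$.*

c) *Every task solved by an $F$-layer of size $s$ is solved by $L$ algebraic SSM layers of size $O(s^2)$, with a constant that depends only on $F$ and $L$.*

d) *$F$ does not follow $L$ pointers.*

In this section we prove the first claim and a) ⇒ b) ⇒ c). Section 4 closes the cycle. The first step is that bounded rank forces a linear recurrence, up to a common scalar factor.

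**Lemma 9.** *Let $E$ be closed.*

a) *Every $f\in E^+$ lies in the $E$-span of the entries of a column $\psi=(1,\psi_2,\ldots,\psi_r)\in K^r$ that satisfies*
$$\mu\,\psi^x=M\psi. \tag{1}$$
*Here $\mu\in K[x]$ and $M\in E[x]^{r\times r}$, with $\mu(0)=1$ and $M(0)=I$.*

b) *$E^+$ is a closed field containing $E$.*

*Proof.* a) For a word $w$ of length $T\ge0$, write $f^w=P_T(w)/Q_T(w)$ with coprime $P_T,Q_T\in K[w]$. Since $f^w$ is defined at $0$, we can normalize so that $Q_T(0)=1$. Let $V_T\subseteq K$ be the $E$-span of the coefficients of $P_T$ and $Q_T$.

Prepend a letter $x$ to $w$. We get
$$\frac{P_{T+1}(x,w)}{Q_{T+1}(x,w)}=\frac{P_T^x(w)}{Q_T^x(w)},$$
where the superscript is applied to the coefficients. Both fractions are in lowest terms in $K(x)[w]$. For the left one this is Gauss's lemma. For the right one it holds because coprimality survives extension of the coefficient field. Therefore
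$$(P_{T+1},Q_{T+1})=\mu\cdot(P_T^x,Q_T^x) \tag{2}$$
for some $\mu\in K(x)$. Setting $w=0$ gives $\mu=Q_{T+1}(x,0)$, a polynomial with $\mu(0)=1$. Setting $x=0$ gives
$$P_{T+1}(0,w)=P_T(w),\qquad Q_{T+1}(0,w)=Q_T(w). \tag{3}$$
In particular, $V_T\subseteq V_{T+1}$.

Suppose that $V_T=V_{T+1}$ for some $T$. Choose a basis $\psi$ of $V_T$ among the coefficients of $P_T,Q_T$, starting with $Q_T(0)=1$. Its span contains $f=P_T(0)$. By (2), each $\mu\psi_i^x$ is a polynomial in $x$ with coefficients in $V_{T+1}=V_T$. This is (1). Setting $x=0$ gives $M(0)=I$, as $\psi$ is a basis.

It remains to exclude the case when all the inclusions are strict. We show that then $\mathrm{rk}_T(f/E)\ge T$ for every $T$, contrary to $f\in E^+$.

Fix $T$. Let $\pi_1,\pi_2,\ldots\in E[w]$ be the coordinates of $P_T$ and $Q_T$ in an $E$-basis of $V_T$. For $t\le T$, let $Z_t$ be the Zariski closure, in the $E$-vector space $V_T^2$, of the set
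$$\{\lambda\cdot(P_t(w),Q_t(w)):\lambda\in E,\ w\in E^{te}\}.$$
These varieties are irreducible, and they are nested by (3). They are distinct, because $Z_t\subseteq V_t^2$ while $Z_{t+1}\not\subseteq V_t^2$. Since $Z_0$ is a line, $\dim Z_T\ge T+1$. Hence some $T$ of the ratios $\pi_i/\pi_{i'}$ are algebraically independent over $E$. By the Jacobian criterion, their gradients are linearly independent over $E(w)$.

Now take any relation $\sum_jc_j\partial_jf^w=0$ over $E(w)$. After clearing denominators we have $c_j\in E[w]$. Put $\partial=\sum_jc_j\partial_j$. Then $Q_T\,\partial P_T=P_T\,\partial Q_T$, so by coprimality
$$\partial Q_T=\rho Q_T,\qquad \partial P_T=\rho P_T$$
for some $\rho\in K[w]$.

We claim that $\rho\in E[w]$. A coefficient of $\rho$ outside $E$ would be transcendental over $E$. Some valuation $\nu$ of $K$, trivial on $E$, would then be negative on it. Extend $\nu$ to $K[w]$ by taking the minimum over the coefficients. Gauss's lemma gives $\nu(\rho Q_T)=\nu(\rho)+\nu(Q_T)<\nu(Q_T)$. But the coefficients of $\partial Q_T$ are $E$-linear combinations of those of $Q_T$, so $\nu(\partial Q_T)\ge\nu(Q_T)$. This contradiction proves the claim.

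Consequently $\partial\pi_i=\rho\pi_i$ for all $i$, and $\partial$ annihilates all the ratios. Every relation $(c_j)$ is thus orthogonal to $T$ fixed independent vectors. Hence $\mathrm{rk}_T(f/E)\ge T$.

b) If $f\in E$, then $f^w\in E(w)$, so its rank is at most $1$. Thus $E\subseteq E^+$.

Let $g\in K$ be algebraic over $k(f_1,\ldots,f_q)$, where $f_i\in E^+$. Substitute $F_w$ into its minimal equation and differentiate. This gives $\partial_jg^w=\sum_ic_i\,\partial_jf_i^w$, with $c_i\in K(w)$ independent of $j$. So the rank of $g$ is at most the sum of the ranks of the $f_i$. Hence $E^+$ is a field, algebraically closed in $K$.

Finally, take $f\in E^+$ and $\psi$ as in a). Iterating (1) gives $\psi^w=M_w\psi/(M_w\psi)_1$ for a matrix $M_w$ over $E(w)$. All derivatives of the entries of $\psi^w$ therefore lie in the $E(w)$-span of the $r^2$ elements $\psi_i\psi_{i'}/(M_w\psi)_1^2$. So the entries of $\psi$ belong to $E^+$, and $f^x\in E(x)(\psi)\subseteq E^+(x)$. ∎

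*Proof of Theorem 8, first part.* The fields $K_m$ increase and are algebraically closed in $K$. So each strict inclusion raises the transcendence degree, which is at most $d$. If $K_m=K_{m+1}$, the chain is constant from then on. Hence $\delta(F)\le d$ or $\delta(F)=\infty$.

a) ⇒ b). Choose finite generating tuples $g_m$ of the fields $K_m$, with $g_0$ empty and $g_L=h$. We arrange that layer $m$ outputs $g_m(h_t)$, the original input vector and, for $t\ge2$, also $g_m(h_{t-1})$.

To build layer $m+1$, apply Lemma 9 with $E=K_m$ to each entry $f$ of $g_{m+1}$. For this entry, the layer maintains the vector
$$u_1=\psi(h_1),\qquad u_t=M(h_{t-1},x_t)\,u_{t-1},$$
together with a copy of $u_{t-1}$. The matrix is a fixed rational function of $g_m(h_{t-1})$ and $x_t$, so this is an SSM update. The first token is recognized by its flag and uses $A=0$.

By (1), $u_t$ is a nonzero multiple of $\psi(h_t)$. Dividing by its first coordinate gives $\psi(h_t)$. Then $f(h_t)$ is a fixed rational function of $\psi(h_t)$ and $g_m(h_t)$. The copy gives $f(h_{t-1})$ in the same way.

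This computation is valid when $(h_1,x_2,\ldots,x_T)$ is generic. In that case each $h_t$ and each pair $(h_{t-1},x_t)$ is generic, so no denominator and no factor $\mu$ vanishes. Almost every real sequence is generic, as $k$ is countable. We guard each division by a comparison to make the maps total.

b) ⇒ c). Suppose that an $F$-layer solves a task. By continuity, it still does so with any sufficiently close embedding. On each of the finitely many task inputs, the sequence read by a head is a coordinate projection of the embedding table. So for almost every embedding, the simulating stack is correct on all these sequences. Choose such an embedding close to the original one. Run one copy of the stack for each head, and include the MLP in the last output map. The size is $O(s^2)$. ∎

## 4 Left-hand Indexing: Deep Cells prevail

**Theorem 10.** *Let $L\ge1$.*

a) *If $\delta(F)>L$, then one $F$-layer with two heads and size $O(1)$ solves $\mathrm{LHI}(n,L,R)$ whenever $R\ge2dn^{2L-1}$.*

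b) *If $L$ algebraic SSM layers of size at most $s$ solve $\mathrm{LHI}(n,L,R)$, then $n\le(s+\log_2(nR))^{C}$, where $C$ depends only on $L$.*

Item b) gives c) ⇒ d) in Theorem 8, and item a) gives d) ⇒ a). The main work is in item a), for which we need three lemmas.

### 4.1 Steering one state among many

A *configuration* is a finite tuple of states in $\mathbb C^d$, each of which is generic on its own. The states may depend on each other algebraically. We write $a^w=F_w(a)$, and we apply a word to a configuration state by state. If $w$ is generic over a generic $a$, then $a^w$ is generic over $w$, because the Jacobian determinant is nonzero. So a word that is generic over a configuration maps it to a configuration.

For a closed field $E$ and a generic state $a$, put $E_a=\{f(a):f\in E\}$. We call $a$ **$E$-free** in a configuration $(a,\mathbf b)$ if $a\perp_{E_a}\mathbf b$. Equivalently,
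$$\dim(a/E_a,\mathbf b)=d-\operatorname{trdeg}_k E.$$
Informally, the other states reveal nothing about $a$ beyond its features in $E$.

**Lemma 11.** *Let $\mathbf s$ be a configuration of $N$ states, and let each of the words $w,w'$ be generic over $\mathbf s$.*

a) *If $a$ is $E$-free in $\mathbf s$, then $a^w$ is $E$-free in $\mathbf s^w$.*

b) *If $w$ and $w'$ have lengths at least $dN$, then $(\mathbf s,\mathbf s^w)\equiv(\mathbf s,\mathbf s^{w'})$.*

*Proof.* a) Write $\mathbf s=(a,\mathbf b)$. Each of $a,a^w$ is algebraic over the other together with $w$. Also $E_{a^w}\subseteq E_a(w)$. Hence
$$\dim(a^w/E_{a^w},\mathbf b^w)\ge\dim(a^w/E_a,\mathbf b,w)=\dim(a/E_a,\mathbf b,w)=d-\operatorname{trdeg}_kE.$$
This is the largest possible value.

b) Let $I_T$ be the prime ideal of $\mathbf s^w$ over $k(\mathbf s)$, for a generic word of length $T$. Setting the last letter to zero shows that $I_{T+1}\subseteq I_T$. Moreover, $I_{T+1}$ is determined by $I_T$, as it arises by applying one more generic letter. So the chain is constant after its first equality. A chain of prime ideals in $dN$ variables has at most $dN$ strict steps. ∎

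The next lemma is the core of the proof. It says that prescribing where all other states go constrains the destination of a free state only through its features in $E^+$.

**Lemma 12.** *Let $E$ be closed, and let $a$ be $E$-free in a configuration $(a,\mathbf b)$ of $N$ states. Let $w$ be generic over this configuration and have length at least $dN$. Then $z=a^w$ satisfies*
$$z\perp_{E^+_z}(a,\mathbf b,\mathbf b^w).$$

*Proof.* Apply Lemma 2c) to $z$ and $v=(a,\mathbf b,\mathbf b^w)$. We obtain a tuple $c$ and tuples $v_i=(a_i,\mathbf b_i,\mathbf y_i)\equiv_z v$ for $i=1,\ldots,r$. Write $\bar v$ and $\bar{\mathbf y}$ for the lists of all $v_i$ and all $\mathbf y_i$.

It suffices to show that the entries of $c$ lie in $E_z^+$. Indeed, then $\dim(v/E^+_z)=\dim(v/z)$, which is the claim. So fix an entry and write it in two ways,
$$f(z)=G(\bar v),$$
where $f\in K$ and $G$ is a rational function over $k$ defined at $\bar v$. We must bound the rank of $f$ over $E$.

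Let $u$ be a word of any length $T$, generic over $(a,\mathbf b,w,\bar v)$. Put $v_i'=(a_i,\mathbf b_i,\mathbf y_i^u)$, and let $\bar v'$ list these tuples. By Lemma 11b),
$$(z^u,v_i')\equiv(a^{wu},a,\mathbf b,\mathbf b^{wu})\equiv(z,v).$$
Therefore
$$\dim(z^u,\bar v')\le d+r\dim(v/z)=\dim(z,\bar v).$$
On the other hand, every equation of $(z^u,\bar v')$ is an identity in $u$. Setting $u=0$ shows that it also holds for $(z,\bar v)$. Hence $(z^u,\bar v')\equiv(z,\bar v)$, and in particular
$$f(z^u)=G(\bar v'). \tag{4}$$

Equation (4) is an identity of rational functions of $u$ over $k(z,\bar v)$. Its right side depends on $u$ only through the coordinates $\gamma_l$ of $\bar{\mathbf y}^u$, and there are fewer than $rdN$ of them. By the chain rule,
$$\partial_jf(z^u)=\sum_lG_l\cdot\partial_j\gamma_l ,$$
where the $G_l$ do not depend on $j$. The factors $\partial_j\gamma_l$ belong to the field $M=E_z(\bar{\mathbf y},u)$. So the elements $\partial_jf(z^u)\in k(z,u)$ span a space of dimension at most $rdN$ over $M$.

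It remains to pass from $M$ to $E_z(u)$. By Lemma 11a), $\mathbf y_i\perp_{E_z}z$ for each $i$. The $v_i$ are independent over $z$, so
$$\dim(\bar{\mathbf y}/z)=\sum_i\dim(\mathbf y_i/z)=\sum_i\dim(\mathbf y_i/E_z)\ge\dim(\bar{\mathbf y}/E_z).$$
Thus $z\perp_{E_z}\bar{\mathbf y}$. As $u$ is generic, also $z\perp_{E_z}M$. By Lemma 2a), the span of the $\partial_jf(z^u)$ over $E_z(u)$ has dimension at most $rdN$ as well. Since $(z,u)$ is generic, this dimension is $\mathrm{rk}_T(f/E)$. The bound does not depend on $T$, so $f\in E^+$. ∎

We now use this freedom to give one state several possible successors, using real inputs only.

**Lemma 13.** *Let $a$ be $K_m$-free in a real configuration $(a,\mathbf b)$ of $N$ states. For all $q\ge1$ and $T\ge dN$ there are real words $w_1,\ldots,w_q$ of length $T$, each generic over $(a,\mathbf b)$, that all send $\mathbf b$ to the same tuple $\mathbf b'$. Moreover, in the configuration $(a^{w_1},\ldots,a^{w_q},\mathbf b')$:*

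a) *each $a^{w_j}$ is $K_{m+1}$-free;*

b) *if a state of $\mathbf b$ was $E$-free in $(a,\mathbf b)$ for a closed $E$, then its image is $E$-free.*

*Proof.* Take a real word $w_1$ generic over $(a,\mathbf b)$. Put $z_1=a^{w_1}$ and $\mathbf b'=\mathbf b^{w_1}$. Let $\Gamma$ be the field generated by $a,\mathbf b,\mathbf b'$ and $(K_{m+1})_{z_1}$. Put $\kappa=d-\operatorname{trdeg}_kK_{m+1}$. By Lemma 12, $\dim(z_1/\Gamma)=\kappa$.

By Lemma 2b), choose real words $w_j\equiv_\Gamma w_1$ with $w_j\perp_\Gamma(w_1,\ldots,w_{j-1})$. They are generic over $(a,\mathbf b)$ and send $\mathbf b$ to $\mathbf b'$. The states $z_j=a^{w_j}$ agree on all functions in $K_{m+1}$, and $\dim(z_1,\ldots,z_q/\Gamma)=q\kappa$. So each $z_j$ has dimension $\kappa$ over $\Gamma$ and the remaining $z_i$. This proves a).

For b), Lemma 11a) shows that the image is $E$-free in $(z_1,\mathbf b')$. Furthermore,
$$\dim(z_2,\ldots,z_q/z_1,\mathbf b')\ge(q-1)\kappa\ge\dim(z_2,\ldots,z_q/z_1).$$
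Hence $(z_2,\ldots,z_q)$ is independent of $\mathbf b'$ over $z_1$, and therefore over every field between $k(z_1)$ and $k(z_1,\mathbf b')$. So adding $z_2,\ldots,z_q$ does not lower the dimension that defines freeness. ∎

### 4.2 Proof of Theorem 10

a) We construct the embedding from left to right. At each stage we keep a real configuration that lists the possible states of a head. Its states carry labels $(i_0,\ldots,i_m)$, and we maintain two properties:

1. A state with label $(i_0,\ldots,i_m)$ is $K_m$-free.
2. On every task input, exactly one label is a prefix of the sequence $i,\ f_1(i),\ f_2(f_1(i)),\ldots$, and the head is in the state with that label.

Start with $n$ jointly generic real states, labelled $(1),\ldots,(n)$. They are $K_0$-free. The index token sets the corresponding state.

Consider the $R$ tokens that carry the entry $f_m(j)$. There are $n^{m-1}$ labels $(i_0,\ldots,i_{m-1})$ with $i_{m-1}=j$. We treat them one after another, and give each of them $T=2dn^L$ positions. The configuration never has more than $2n^L$ states, so Lemma 13 applies to the state with the current label. It provides one word for each possible value $v$ of the entry.

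At these $T$ positions, embed the symbol $v$ as the successive letters of its word. The current state is replaced by its successors, labelled $(i_0,\ldots,i_{m-1},v)$. Every other state moves to a place that does not depend on $v$, and keeps its label. Both properties are preserved.

We use at most $2dn^{2L-1}\le R$ positions per entry. The remaining positions and the end token are embedded as $0$. All states are generic, so no denominator vanishes.

At the end, every state is $K_L$-free. The field $K_L$ is algebraically closed in $K$ and differs from $K$, so $\operatorname{trdeg}_kK_L<d$. Thus each final state has positive dimension over the others. In particular, the final states are distinct. Let $\varepsilon>0$ be the least $\ell_1$-distance between them.

The first head uses this embedding. The second uses the same one, except that it treats every entry of $f_L$ as $0$. Their final states $h,h'$ coincide exactly when the answer is $0$. A ReLU MLP of constant size outputs the score $\|h-h'\|_1$ for the answer $1$ and the score $\varepsilon/2$ for the answer $0$.

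b) As in Kozachinskiy et al. (2026) and Zubić et al. (2026), we summarize a table by an affine map. We handle the higher layers by quantifier elimination.

Call a number *small* if it is at most $(s+\log_2(nR))^{C}$ for a constant $C$ that depends only on $L$. This constant will be increased a bounded number of times. Call a set in $\mathbb R^p$ *tame* if $p$ is small and the set is defined by the signs of $2^{\text{small}}$ polynomials of degree $2^{\text{small}}$. By Theorem 1, projections of tame sets are tame.

A *joint state* $u=(u^1,\ldots,u^L)\in\mathbb R^{LD}$ lists the states of all layers. We first claim that, for any fixed suffix of the input, the set of joint states that lead to a given answer is tame.

Proceed through the layers. Suppose that, for each sign pattern of some $2^{\text{small}}$ polynomials of degree $2^{\text{small}}$, all inputs of the current layer are rational functions of $u$ of degree $2^{\text{small}}$. This holds for the first layer, whose inputs are constants. The programs for $A$ and $B$ have $2^{O(s)}$ branches and multiply degrees by at most $2^s$. Add the numerators and denominators of all their tests, for all patterns, branches and positions. By Theorem 1, these are again $2^{\text{small}}$ polynomials.

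For each new pattern, a state of the layer results from at most $LnR+1$ affine maps with rational entries. This multiplies the degree bound by $O(LnRD^2)$. We treat $\phi$ in the same way as $A$ and $B$, which gives the hypothesis for the next layer. After the last layer we add the comparison of the two scores. The claim follows.

Put $J_L=\{0,1\}$ and $n_L=2$. We will choose small numbers $n_{L-1},\ldots,n_0$, in this order, and put $J_m=[n_m]$. If one of them exceeds $n$, then $n$ is small and we are done. So suppose that none does. Call a table $f_m$ *restricted* if it maps $J_{m-1}$ into $J_m$ and equals $1$ elsewhere.

For $j\in J_m$, let $G_{m,j}$ be the set of joint states that behave as the pointer $j$ when placed after table $m$. This means that they lead to the answer $f_L\circ\cdots\circ f_{m+1}(j)$ for all restricted later tables. For $m=0$, the state is placed after the index token. Let $H_{m,j}$ be the projection of $G_{m,j}$ to the first $m$ layers. There are $2^{\text{small}}$ restricted suffixes, so $H_{m,j}$ is tame, with bounds that do not involve $n_{m-1}$.

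We prove by downward induction that
$$\bigcap_{j\in J_m}H_{m,j}=\varnothing. \tag{5}$$
For $m=L$ this says that a joint state cannot lead to both answers.

Assume (5) for $m$, and suppose that it fails for $m-1$. Then there are joint states $u_i\in G_{m-1,i}$, for $i\in J_{m-1}$, that agree in the first $m-1$ layers. Let each of them read the same restricted table $f=f_m$. The first $m-1$ layers behave identically for all $i$ and end in a common state $\gamma$. Layer $m$ therefore receives the same inputs for all $i$, and applies the same affine map $y\mapsto Wy+b$. Hence
$$(\gamma,\,Wu_i^m+b)\in H_{m,f(i)}\qquad\text{for all } i\in J_{m-1}. \tag{6}$$

Now let $(\gamma,W,b)$ take arbitrary real values. Its *pattern* is the set of pairs $(i,j)$ with $(\gamma,Wu_i^m+b)\in H_{m,j}$. By Theorem 1, there are at most $(n_{m-1}2^\beta)^\beta$ patterns, where $\beta\ge2$ is a small integer independent of $n_{m-1}$.

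By (5), a pattern omits at least one $j$ for each $i$. So it contains the graphs of at most $(n_m-1)^{n_{m-1}}$ maps $J_{m-1}\to J_m$. By (6), the graph of every such map is contained in some pattern. Therefore
$$\exp(n_{m-1}/n_m)\le\Big(\frac{n_m}{n_m-1}\Big)^{n_{m-1}}\le(n_{m-1}2^\beta)^\beta .$$
Choose $n_{m-1}=(\beta n_m)^4$, which is small. The logarithm of the left side is then $\beta^4n_m^3$, and that of the right side is at most $5\beta^2n_m$. This is a contradiction, which proves (5) for $m-1$.

For $m=0$, equation (5) says that some $G_{0,i}$ is empty. But it contains the joint state reached after reading the index $i$. Hence some $n_m$ exceeds $n$, and $n$ is small. ∎

This completes the proof of Theorem 8.

## 5 Examples

Infinite depth can often be recognized from a single step of the cell.

**Proposition 14.** *If $\delta(F)<\infty$, then $h$ is a rational function of $F(h,x)$ and $x$.*

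*Proof.* Let $K'=k(F(h,x),x)$, a subfield of $K(x)$. We show by induction that $K_m\subseteq K'$. For $f\in K_{m+1}$, apply Lemma 9 with $E=K_m$. The matrix $M$ has entries in $K'$, and it is invertible because $M(0)=I$. The entries of $\psi^x$ also lie in $K'$. By (1), $\psi$ is proportional to $M^{-1}\psi^x$, and its first entry is $1$. So its entries lie in $K'$, and so does $f$. ∎

**Scalar and Riccati cells.** A cell $h\mapsto(\alpha h+\beta)(\gamma h+\eta)^{-1}$ has depth $1$, where $h$ is a scalar or a square matrix and the coefficients depend only on the input. Indeed, one SSM layer updates a pair $(U,V)$ with $h=UV^{-1}$ linearly. Every other scalar cell has degree at least $2$ in $h$, so it has no rational inverse and its depth is infinite. In particular, two copies of $h\mapsto h+xh^2$ follow any number of pointers.

**Oja's rule.** This rule (Oja, 1982) has input $(\eta,\xi)$ and update
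$$h'=h+\eta y(\xi-yh),\qquad y=h^{\mathsf T}\xi .$$
It satisfies $h'^{\mathsf T}\xi=y+\eta(y\,\xi^{\mathsf T}\xi-y^3)$. For generic $h',\eta,\xi$, each of the three complex roots $y$ gives a different preimage $h=(h'-\eta y\xi)/(1-\eta y^2)$. So the depth is infinite.

**The bound $d$ is attained.** For $d\ge2$, take inputs $(\xi_1,\ldots,\xi_{d-1},\alpha,\beta)$ and put
$$F_1=h_1,\qquad F_{m+1}=h_{m+1}+\frac{\xi_m}{1+(\alpha h_m-\beta)^2}.$$
Here subscripts denote coordinates. We have $h_1\in K_1$ and $h_{m+1}^w-h_{m+1}\in k(h_1,\ldots,h_m)(w)$. By induction $h_m\in K_m$, so $\delta(F)\le d$.

Conversely, start from $(i,0,\ldots,0)$. Embed the entry $f_m(j)$ as $\xi_m=f_m(j)$, $\alpha=\alpha_m$, $\beta=\alpha_mj$, with all other inputs zero. If $h_m$ equals the current pointer, then after table $m$ the coordinate $h_{m+1}$ tends to the next pointer as $\alpha_m\to\infty$. Choose $\alpha_{d-1},\ldots,\alpha_1$ sufficiently large, in this order. By continuity, $h_d$ ends within $1/3$ of the answer. So $F$ follows $d-1$ pointers, and $\delta(F)=d$ by Theorem 8.

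**Remark 15.** The condition $F(h,0)=h$ cannot simply be dropped. The rule $h\mapsto xh^2$ ends in the state $h_1^{2^{T-1}}\prod_{t=2}^Tx_t^{2^{T-t}}$. One SSM layer computes this product after a change of embedding, so item c) of Theorem 8 holds with $L=1$. Item b) fails for every $L$. Indeed, the degree count in Section 4.2 shows that a fixed stack computes piecewise rational functions of degree polynomial in $T$.

## 6 Conclusion

For rational cells that can skip a token, left-hand indexing measures exactly how far a recurrence is from being linear. Each pointer that a cell can follow costs its SSM replacement one more layer, and no other task costs more.

The result has limits. It does not classify ReLU or sigmoid cells, and the lower bound does not allow SSMs to exponentiate hidden values. The construction gives no bound on precision and says nothing about learnability. It also uses repeated entries, and we do not know whether every cell of depth greater than $L$ solves $\mathrm{LHI}(n,L,1)$ with constant size.
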